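# Sharpening: A Generic Variable-Metric Algorithm with Optimal Complexity for Every Solution Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many proximal sub-problems are needed to minimize a strongly convex composite function. If $Q$ is the condition number of the Moreau-Yosida regularization, QuickeNing is guaranteed to gain a digit of accuracy every $O(Q)$ sub-problems, and Catalyst every $O(\sqrt Q)$. Under the assumptions of QuickeNing, we give a scheme that (i) wraps any linearly convergent method, with a fixed inner budget and no line search; (ii) has a complexity given by an explicit function of the sorted magnitudes of the solution, never more than $O(\sqrt Q\log(1/\varepsilon))$; (iii) needs no knowledge of these magnitudes; (iv) is optimal up to a universal constant among deterministic schemes in high dimension, for dense and sparse profiles alike. For example, $O(s\log(1/\varepsilon)+sQ^{1/3})$ sub-problems suffice when the solution has $s$ nonzero entries, so the linear rate depends neither on the conditioning nor on the dimension.

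## 1 Introduction

Many estimation problems in machine learning and signal processing take the composite form

$$\min_{x\in\mathbb R^d}\big\{f(x)\triangleq f_0(x)+\psi(x)\big\},\tag{1}$$

where $f_0$ is convex and smooth, $\psi$ is closed and convex, and $f$ is $\mu$-strongly convex. A generic acceleration scheme solves (1) by handing sub-problems $\min_z f(z)+\frac\kappa2\|z-y\|^2$ to a given method $\mathcal M$. Let $Q=1+\kappa/\mu$. Lin, Mairal and Harchaoui [10, Proposition 2] prove that their L-BFGS scheme QuickeNing reaches relative accuracy $\varepsilon$ with $O(Q\log(Q/\varepsilon))$ sub-problems; see also [11]. Accelerated proximal point methods [2, 9] replace the factor $Q$ by $\sqrt Q$, which is optimal in the worst case [15].

These bounds ignore the shape of the solution $x^*$, although $\psi$ is usually chosen to influence it. Analyses that use this shape typically need restricted eigenvalue conditions [18], or are local and assume non-degeneracy [8].

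The closest results concern smooth problems with a known geometry. Martínez-Rubio et al. [13], building on [14], and Loginov et al. [12] obtain the error $\tilde O(LR^2/k^3)$ after $k$ gradients on an $\ell_1$-ball of radius $R$; the former also treat $\ell_p$-balls. If $x^*$ is known to be $s$-sparse, restarting these methods from thresholded iterates gives $\tilde O((sL/\mu)^{1/3}\log(1/\varepsilon))$, so the exponent $1/3$ is not our contribution. Obozov and Gasnikov [16] determine the complexity as a function of the ambient dimension.

Our main contribution is to determine it as a function of the *profile* of $x^*$, that is, its sequence of sorted magnitudes. One algorithm attains this complexity for all profiles, with no logarithmic loss and no dependence on $d$. For the worst $s$-sparse profile, with $m\asymp\log(1/\varepsilon)$, the complexity is

$$\Theta\Big(\min\big\{m\sqrt Q,\ \ sm+(sQ)^{1/3}\min(s,m)^{2/3}\big\}\Big).\tag{2}$$

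Thus the conditioning is paid for only during finitely many digits, whereas restarts pay for it at every digit. We also obtain polynomial gains for dense solutions with decaying entries.

Several ingredients come from earlier work. The alternative between descent and a deep cut is that of level methods [6, 5], in a form close to [13, 16]. Lemma 3 adapts the inequality behind the method of inscribed ellipsoids [17, 4]. Decreasing thresholds and unpenalized large coordinates appear in [18, 19], and a Huber penalty was used by Ouyang for quadratics (see [12]). The lower bound uses resisting oracles [15, 3], and its nested cubes resemble those of [16]. The main new tool is a penalized ellipsoid metric that can be carried from one threshold and working set to the next (Lemma 4).

## 2 The Moreau-Yosida Regularization

For $\kappa>0$, define

$$F(y)=\min_z\Big\{h(z)\triangleq f(z)+\frac\kappa2\|z-y\|^2\Big\},\tag{3}$$

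and let $p(y)$ be the minimizer. The following facts are standard [7].

**Proposition 1 (Basic properties).** *The functions $F$ and $f$ have the same minimizer $x^*$ and minimum $f^*$, and $f(p(y))\le F(y)\le f(y)$. The gradient $\nabla F(y)=\kappa(y-p(y))$ is $\kappa$-Lipschitz and belongs to $\partial f(p(y))$. The function $F$ is $(\kappa/Q)$-strongly convex.*

Each solution of (3) therefore gives an affine minorant of $f$, called a *cut*. We build our metric from cuts rather than from secant pairs.

As in [10], we assume that $\mathcal M$, applied to (3), produces iterates satisfying

$$h(w_t)-h^*\le A(1-\tau_{\mathcal M})^t(h(w_0)-h^*).\tag{4}$$

We translate the initial point to the origin and assume that $\mu$ and a bound $C\ge f(0)-f^*$ are known. Then $R_0\triangleq\sqrt{2C/\mu}\ge\|x^*\|$. Unless stated otherwise, $O$, $\Omega$ and $\Theta$ hide universal constants.

## 3 The Sharpening Algorithm and its Convergence Analysis

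The algorithm keeps the best point $x$ found so far and the maximum $\hat f$ of all stored cuts. Fix

$$b=2^{22},\qquad \zeta=\frac1{2b^2Q^2},\qquad \eta=\frac{\zeta}{24Q^3}.$$

**Algorithm 1** Procedure $\mathsf{Call}(y)$

1. Run $\mathcal M$ on (3) from $w_0=x$ for $T_{\mathcal M}=\lceil\tau_{\mathcal M}^{-1}\log(A/\eta)\rceil$ iterations, and let $z$ be the result.
2. Set $g=\kappa(y-z)$ and $e=2\eta Q\,(h(x)-h(z))$. Store the cut $c(u)=f(z)-e+\langle g,u-z\rangle$.
3. If $f(z)<f(x)$, set $x\leftarrow z$.

The run is divided into stages. Stage $j$ starts from a point $x_j$ and uses a threshold, a working set and a box:

$$r=r_j=2^{-j}\sqrt Q\,R_0,\qquad K=\{i:|x_{j,i}|>r\},$$

$$B=\{u:\ |u_i-x_{j,i}|\le r\text{ for }i\in K,\ \ u_i=0\text{ for }i\notin K\}.$$

For a horizon $T\ge1$, we use Peetre's interpolation norm $\|u\|_{[T]}=\min_{u=u'+u''}(\|u'\|_1+\sqrt T\|u''\|)$. Let $D$ and $D_T$ be the distances to $B$ in $\|\cdot\|_1$ and $\|\cdot\|_{[T]}$, and set

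$$\lambda=\frac{\mu r}b,\qquad\gamma=\frac{rT^2}{bQ},\qquad\rho=T\gamma,\qquad\delta=\lambda\rho .$$

For a symmetric matrix $S\succ0$, let $\operatorname{row}(S)$ be the vector of its Euclidean row norms. With $U$ a scalar uniform on $[-1,1]$, define

$$\Pi(v,S)=\mathbb E\,D\big(v+U\operatorname{row}(S)\big),\qquad J(v,S)=\log\det\frac S\gamma-\frac2\gamma\Pi(v,S)+d-|K|.$$

The function $\Pi$ is convex and nondecreasing in each row norm, so $J$ is concave.

**Algorithm 2** Metric update at level $\ell$

1. Let $P=\{u: c(u)\le\ell+\gamma\|\nabla c\|\text{ for every stored cut }c\}$.
2. Call $(v,S)$ *feasible* if the ellipsoid $E(v,S)=\{v+Su:\|u\|\le1\}$ lies in $P$. Let $\Gamma$ be the supremum of $J$ over feasible pairs.
3. Return a feasible pair with $J(v,S)\ge\Gamma-1/100$.

**Algorithm 3** The Sharpening meta-algorithm

Start with $x=0$. For $j=0,1,\dots$:

1. Run $\mathsf{Call}(x)$. Set $x_j=x$, form $K$ and $B$, and set $T=|K|+1$.
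2. While $\inf_u\{\hat f(u)+8\lambda D_T(u)\}<f(x)-4\delta$:
   - If $f(x_j)-f(x)>b\delta$, or if no $w$ satisfies both $D_T(w)\le\rho$ and $\hat f(w)\le f(x)-4\delta$, double $T$.
   - Otherwise make a *metric step*: obtain $(v,S)$ from Algorithm 2 at level $\ell=f(x)-2\delta$, and run $\mathsf{Call}(x+(v-x)/T)$.

Each call above is followed by a *momentum step*: run $\mathsf{Call}(x+(\tilde v-x)/\sqrt Q)$ and, with its vector $g$, set $\tilde v\leftarrow\tilde v-\sqrt Q\,g/\kappa$. Momentum steps form cycles of length $\lceil8\sqrt Q\rceil$, and $\tilde v$ is reset to $x$ at the start of each cycle.

**Composite objectives and L-BFGS steps.** Every update of $x$ is an output of $\mathcal M$, so the exact zeros produced by $\mathcal M$ are kept. The analysis allows extra calls at arbitrary points. One may therefore add an L-BFGS trial step after each call, at the price of a constant factor.

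**On the cost of the metric.** We count calls to $\mathcal M$. Algorithm 2 and the tests in Algorithm 3 are explicit convex programs that do not access $f$. They use all stored cuts and cost much more than an L-BFGS update. Our constants are also large, and we make no claim about running time.

**The complexity of a profile.** Let $a_1\ge a_2\ge\cdots$ be the magnitudes of the entries of $x^*$, padded with zeros, and let $\sigma_i=(\sum_{k\ge i}a_k^2)^{1/2}$. For $R>0$, define

$$n(R)=\min\Big\{n\in\mathbb N,\ n\ge1:\ \sigma_n\le\frac{nR}{\sqrt Q}\ \text{ or }\ n\ge\sqrt Q\Big\},\qquad \Sigma(R)=\sum_{i<n(R),\ \sigma_i\le R}a_i .$$

Informally, $n(R)$ counts the coordinates that matter at distance $R$ from $x^*$, and $\Sigma(R)$ is the mass of those that may not have been located yet. For $\varepsilon\in(0,1)$, put $R_l=4^{-l}R_0$, $m=\lceil\log_{16}(1/\varepsilon)\rceil$, and

$$\nu(R)=n(R)+\Big(\frac{Q\,\Sigma(R)^2}{R^2}\Big)^{1/3},\qquad \mathcal N(a,\varepsilon)=\sum_{l=0}^{m-1}\nu(R_l).$$

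By Cauchy-Schwarz, $\Sigma(R)\le\sqrt{n(R)}\,R$, so

$$\nu(R)\le n(R)+(Q\,n(R))^{1/3}=O(\sqrt Q).\tag{5}$$

**Proposition 2 (Complexity of Sharpening for $\mu$-strongly convex $f$).** *Assume (4). For every $\varepsilon\in(0,1)$, Algorithm 3 reaches $f(x)-f^*\le\varepsilon C$ after $O(\mathcal N(a,\varepsilon))$ calls. Each call uses $T_{\mathcal M}=O(\tau_{\mathcal M}^{-1}\log(2AQ))$ iterations of $\mathcal M$.*

For the converse, we consider deterministic algorithms that access $f$ through the exact oracle $y\mapsto(p(y),f(p(y)))$. Algorithm 3 with exact solves and $e=0$ is one of them. Let $\mathcal F(a)$ be the class of $\mu$-strongly convex functions with $f(0)-f^*\le C$ whose minimizer has a profile between $a/64$ and $a$, entrywise.

**Proposition 3 (Optimality for every profile).** *Let $Q\ge1200$ and $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ is universal. Let $a$ be any finitely supported profile with $R_0/\sqrt Q\le\|a\|\le R_0$, and let $d$ be large enough. Every deterministic algorithm that guarantees error at most $\varepsilon C$ on $\mathcal F(a)$ needs $\Omega(\mathcal N(a,\varepsilon))$ calls in the worst case, even if it knows $a$. Algorithm 3 needs $O(\mathcal N(a,\varepsilon))$ calls on all of $\mathcal F(a)$.*

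The lower restriction on $\|a\|$ only excludes a loose choice of $C$, since one exact proximal step from the origin has error at most $\kappa\|a\|^2/2$. A large dimension is necessary, because cutting-plane methods can be faster when $d$ is small [16]. The proofs are in Appendices A and B.

**Gradient and incremental methods.** Suppose that $f_0$ is $L$-smooth and $\kappa=L$. Let $z$ be one proximal gradient step from $y$, and take $e=\|g\|^2/(2L)$. By [1, Lemma 2.3], the resulting cut satisfies $c\le f$, and (6) below holds with $\zeta=0$. The analysis uses nothing else about a call, so $O(\mathcal N(a,\varepsilon))$ gradient and function evaluations suffice.

If (4) holds only in expectation, add $\lceil\tau_{\mathcal M}^{-1}\log(2k^2/p_0)\rceil$ iterations to the $k$-th call. By Markov's inequality and a union bound, the bound on the number of calls then holds with probability at least $1-p_0$.

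## 4 Illustrations

**Sparse solutions.** If $x^*$ has $s$ nonzero entries, then $n(R)\le s+1$. Let $s_l$ count the indices with $R_{l+1}<\sigma_i\le R_l$. Then $\Sigma(R_l)/R_l\le\sum_{t\ge0}4^{-t}\sqrt{s_{l+t}}$, and Hölder's inequality gives

$$\sum_{l<m}\Big(\frac{\Sigma(R_l)}{R_l}\Big)^{2/3}\le\sum_{t\ge0}4^{-2t/3}\sum_{l<m}s_{l+t}^{1/3}=O\big(s^{1/3}\min(s,m)^{2/3}\big).$$

Together with (5), this proves the upper bound in (2).

Two profiles give the lower bound, in the range of Proposition 3. First, $s$ equal entries of total norm $R_0$ have $n(R_l)=\Omega(\min(s,\sqrt Q))$ for all $l$. Second, take $q=\min(s,m)$ groups of $p=\lfloor s/q\rfloor$ equal entries, where group $l\in\{0,\dots,q-1\}$ has norm $R_l/2$. If at least half of group $l$ has index below $n(R_l)$, then $\Sigma(R_l)\ge\sqrt p\,R_l/4$. Otherwise $\sigma_{n(R_l)}^2\ge R_l^2/8$, which forces $n(R_l)\ge\sqrt{Q/8}$. In both cases, $\nu(R_l)=\Omega(\min\{(pQ)^{1/3},\sqrt Q\})$.

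**Dense solutions.** Let $a_i\asymp R_0\,i^{-1/p}$ with $0<p<2$ and $d$ large, and assume $k_\varepsilon\triangleq\varepsilon^{-p/(2-p)}\le\sqrt Q$. Substituting $\sigma_i\asymp R_0\,i^{1/2-1/p}$ gives, with constants depending on $p$,

$$\mathcal N\asymp(Q/\varepsilon)^{p/(2+p)}\quad(1<p<2),\qquad\qquad\mathcal N\asymp(Qk_\varepsilon)^{1/3}\quad(0<p<1).$$

The first expression is the $\ell_p$-ball rate of [13], obtained here without logarithms and without knowing $p$. The second is polynomially smaller than the $\ell_1$-ball rate $(Q/\varepsilon)^{1/3}$.

## Appendix A: Proof of Proposition 2

Write $\Delta=f(x)-f^*$ for the current gap.

### A.1 Inexact calls

**Lemma 1 (Cuts).** *Every cut satisfies $c\le f$. Moreover, with $x$ and $\Delta$ taken before the call,*

$$c(y)\ge f(z)+\frac{\|g\|^2}{2\kappa}-\zeta\Delta.\tag{6}$$

*Proof.* We have $h(z)-h^*\le\eta(h(x)-h^*)$ and $\eta\le1/2$, so $h(z)-h^*\le e/Q$. With $p=p(y)$, Young's inequality and the $(Q\mu)$-strong convexity of $h$ give

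$$\frac\kappa2\|u-z\|^2\le\frac{Q\mu}2\|u-p\|^2+\frac{\kappa Q}2\|z-p\|^2\le h(u)-h^*+\frac\kappa\mu(h(z)-h^*)\le h(u)-h(z)+e.$$

Expanding the squares yields $c(u)\le f(u)$.

Taking $u=x^*$ gives $\frac\mu2\|z-x^*\|^2\le\|g\|\|z-x^*\|+e$, hence $\|z-x^*\|^2\le4\|g\|^2/\mu^2+4e/\mu$. Therefore

$$h(x)-h(z)\le\Delta+\frac{3\kappa}2\big(\|x-x^*\|^2+\|x^*-z\|^2+\|z-y\|^2\big)\le3Q\Delta+\frac{6Q^2}\kappa\|g\|^2+6Qe.$$

Multiply by $2\eta Q$ and use $12\eta Q^2\le1/2$ to obtain $e\le\zeta(\Delta+\|g\|^2/\kappa)$. Since $c(y)=f(z)-e+\|g\|^2/\kappa$, this proves (6). ∎

If $y=x+(v-x)/T$ with $T\ge1$, then $c(y)\le(1-1/T)f(x)+c(v)/T$. Thus

$$c(v)\ge f(x)+T\Big(f(z)-f(x)-\zeta\Delta+\frac{\|g\|^2}{2\kappa}\Big).\tag{7}$$

**Lemma 2 (Momentum).** *Each cycle of momentum steps at least halves $\Delta$.*

*Proof.* Use (7) with $T=\sqrt Q$, together with $T\zeta\le1/2$ and $c(\tilde v)\le f^*+\langle g,\tilde v-x^*\rangle$:

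$$\frac\Delta2\le T(f(x)-f(z))+\frac\kappa{2T}\big(\|\tilde v-x^*\|^2-\|\tilde v-Tg/\kappa-x^*\|^2\big).$$

Over a cycle with initial gap $\Delta'$, the right-hand sides sum to at most $2T\Delta'$. The gap never increases, and the cycle has at least $8T$ steps. ∎

### A.2 The metric

For $t>0$, direct integration gives

$$\phi(u,t)\triangleq\mathbb E|u+Ut|=\min_{\tau\ge t}\tfrac12(u^2/\tau+\tau)\ \ge\ t/2,\tag{8}$$

and the minimum is attained at $\tau=\max(t,|u|)$.

**Lemma 3 (Removing the center).** *Let $(v,S)$ be returned by Algorithm 2. Every feasible $(v',S')$ with $v\notin E(v',S')$ has $J(v',S')\le\Gamma-1/20$.*

*Proof.* We first show that

$$\bar t^{\,2}\le tt'+\tfrac18(u-u')^2\quad\Longrightarrow\quad2\phi\big(\tfrac{u+u'}2,\bar t\big)\le\phi(u,t)+\phi(u',t').\tag{9}$$

Let $\tau,\tau'$ be the minimizers in (8), with $\tau\ge\tau'$ by symmetry. Let $\bar u,\bar\tau$ denote averages, and put $X=\tau\tau'(u/\tau-u'/\tau')^2$. Since $u-u'=(\tau-\tau')u/\tau+\tau'(u/\tau-u'/\tau')$, we have $(u-u')^2\le2(\tau-\tau')^2+2X$. Hence $\bar t^{\,2}\le\bar\tau^2+X/4$, so $\bar t\le\bar\tau+X/(8\bar\tau)$. By (8),

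$$2\phi(\bar u,\bar t)\le\frac{\bar u^2}{\bar\tau}+\bar\tau+\frac X{8\bar\tau}\le\frac{\bar u^2}{\bar\tau}+\bar\tau+\frac X{4\bar\tau}=\phi(u,t)+\phi(u',t').$$

Now write $S^2=YY^\top$ and $S'^2=Y\Lambda^2Y^\top$, with $\Lambda$ positive and diagonal. Put $\bar v=(v+v')/2$ and $q=v-v'$, and define

$$S_1^2=Y\Big(\frac{I+\Lambda}2\Big)^2Y^\top,\qquad S_2^2=Y\Lambda Y^\top+\frac18qq^\top.$$

For every vector $g$,

$$2\|S_1g\|\le\|Sg\|+\|S'g\|,\qquad\|S_2g\|^2\le\|Sg\|\|S'g\|+\tfrac18\langle g,q\rangle^2.\tag{10}$$

Consider a constraint of $P$ with normal $g$. Its slacks at $v$ and $v'$ satisfy $s\ge\|Sg\|$ and $s'\ge\|S'g\|$. Its slack at $\bar v$ is $(s+s')/2=(ss'+\langle g,q\rangle^2/4)^{1/2}$. Thus both pairs $(\bar v,S_k)$ are feasible.

Both also satisfy $2\Pi(\bar v,S_k)\le\Pi(v,S)+\Pi(v',S')$. To see this, apply (10) to the coordinate vectors. For $k=1$, use convexity. For $k=2$, use (9) and the identity $2\operatorname{dist}(u,[\alpha,\beta])=|u-\alpha|+|u-\beta|-(\beta-\alpha)$.

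Computing the two determinants now gives

$$2\Gamma\ge J(v,S)+J(v',S')+\max\Big\{\sum_i\log\frac{(1+\Lambda_{ii})^2}{4\Lambda_{ii}},\ \log\Big(1+\frac{q^\top(Y\Lambda Y^\top)^{-1}q}8\Big)\Big\}.$$

If some $\Lambda_{ii}\le1/2$, the first term in the maximum is at least $\log(9/8)$. Otherwise, since $q^\top S'^{-2}q>1$, the second is at least $\log(17/16)>0.06$. The claim follows from $J(v,S)\ge\Gamma-0.01$. ∎

A *state* consists of a moment of the run, a real horizon $T\ge|K|+1$ and a level $\ell\le f(x)$, such that some *anchor* $w$ satisfies

$$D_T(w)\le\rho,\qquad\hat f(w)+f(x)\le2\ell.$$

In particular, $\hat f(w)\le\ell$. Every metric step is taken in a state.

**Lemma 4 (Changing the parameters).** *In every state, $-3T\le\Gamma\le2|K|r/\gamma$. Consider a second state, denoted by primes, that occurs no earlier and belongs to the same stage or the next. If $\max_{B'}D\le\rho'$, then*

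$$\Gamma'\le\Gamma+5T+2T'.$$

*Proof.* Write $w=w_0+u'+u''$ with $w_0\in B$ and $\|u'\|_1+\sqrt T\|u''\|\le\rho$. Then $\|u''\|^2/\gamma\le\sqrt T\|u''\|$. The function $D$ is convex and 1-Lipschitz for $\|\cdot\|_1$. Hence, by (8), for $\alpha\in[0,1]$, $t\ge\gamma/2$ and any random vector $X$,

$$\mathbb E D\big((1-\alpha)w+\alpha X+Ut\mathbf 1\big)\le\alpha\mathbb ED(X)+\|u'\|_1+\frac{\|u''\|^2}{2t}+\frac{dt}2\le\alpha\mathbb ED(X)+\rho+\frac{dt}2.\tag{11}$$

The pair $(w,\gamma I)$ is feasible, and (11) with $\alpha=0$ gives $\Gamma\ge-2T-|K|\ge-3T$. The upper bound on $\Gamma$ follows from Hadamard's inequality, the bound $\Pi\ge\frac12\|\operatorname{row}(S)\|_1-|K|r$, and $\log t\le t-1$.

For the comparison, let $(v',S')$ be feasible in the second state, with values $J'$ and $\Pi'$. Set

$$\alpha=\tfrac12\min(1,\gamma/\gamma'),\quad\beta=\alpha\gamma'/\gamma\le\tfrac12,\quad v=(1-\alpha)w+\alpha v',\quad S=\alpha S'+(1-\beta)\gamma I.$$

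Every cut $c$ of the first state is present in the second, and $\ell'\le f(x)$. With $g=\nabla c$,

$$c(v)+\|Sg\|\le(1-\alpha)\hat f(w)+\alpha f(x)+\gamma\|g\|\le\ell+\gamma\|g\|.$$

So $(v,S)$ is feasible in the first state. We have $D\le D'+\rho'$ and $\operatorname{row}(S)\le\alpha\operatorname{row}(S')+(1-\beta)\gamma\mathbf 1$. Therefore (11) gives

$$\frac2\gamma\Pi(v,S)\le\beta\frac2{\gamma'}\Pi'+T'+2T+(1-\beta)d.\tag{12}$$

Let $\chi_1\le\dots\le\chi_d$ be the eigenvalues of $S'/\gamma'$, and let $d'=d-|K'|$. By (8) and eigenvalue interlacing,

$$\frac2{\gamma'}\Pi'\ge\sum_{i\notin K'}\frac{S'_{ii}}{\gamma'}\ge\sum_{i\le d'}\chi_i.$$

The quantity $\log(\beta\chi_i+1-\beta)-\log\chi_i$ is at least $\log\beta$. By concavity of the logarithm, it is also at least $-(1-\beta)(\chi_i-1)$. Use the second bound for $i\le d'$ and the first for $i>d'$:

$$\log\det\frac S\gamma-\log\det\frac{S'}{\gamma'}\ge|K'|\log\beta-(1-\beta)\Big(\frac2{\gamma'}\Pi'-d'\Big).$$

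Combining this with (12) yields $J(v,S)\ge J'+|K'|\log\beta-3T-T'$.

Finally, $\gamma/\gamma'\le2(T/T')^2$, so $1/\beta\le\max\{2,(2T/T')^2\}$. Using $|K'|\le T'$ and $\log t\le t/2$, we get $|K'|\log(1/\beta)\le T'+2T$. ∎

### A.3 The cost of the stages

We first observe that

$$T\text{ is not doubled if }\ \rho\ge2D_T(x^*)\ \text{ and }\ b\delta\ge f(x_j)-f^*.\tag{13}$$

Indeed, doubling would then require $\hat f>f(x)-4\delta$ on $\{D_T\le\rho\}$. Given $u$ outside this set, put $\alpha=\rho/(2D_T(u))$. The point $(1-\alpha)x^*+\alpha u$ lies in the set, and $\hat f(x^*)\le f(x)$. By convexity, $\hat f(u)\ge f(x)-4\delta/\alpha=f(x)-8\lambda D_T(u)$. The while loop would thus already have ended. In particular, the algorithm never stops making calls.

Let $x^*_{\le t}$ be $x^*$ with its entries of magnitude above $t$ set to zero. A number $\theta\in[1,\sqrt Q]$ is *admissible* for a stage with threshold $r$ if, with $W=\theta^3/Q\le\theta$,

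$$\|x^*_{\le2r}\|_{[\theta]}\le rW,\qquad\|x^*_{\le2r}\|^2\le r^2W,\qquad\#\{i:|x_i^*|>2r\}\le\theta.\tag{14}$$

**Lemma 5 (Stages).** *Let $Q\ge4$. Suppose that $\theta_j$ is admissible for stage $j$ for all $j\le\bar j$, and that $W_{j+1}\ge W_j/4$ for $j<\bar j$. Then stages $0,\dots,\bar j$ use $O(\sum_j\theta_j)$ calls, and stage $j$ ends with $\Delta\le\mu r_j^2W_j/32$.*

*Proof.* We proceed by induction on $j$, with the hypothesis $f(x_j)-f^*\le\frac\mu2r_j^2W_j$. It holds for $j=0$, and the claimed bound at the end of stage $j$ implies it for $j+1$. We drop the index $j$ from $r$, $\theta$ and $W$. Strong convexity gives $\|x_j-x^*\|^2\le r^2W$.

*The horizon.* If $i\in K$, then $|x_i^*|>2r$, or $r/2<|x_i^*|\le2r$, or $|x_{j,i}-x_i^*|>r/2$. Hence $|K|\le\theta+8W\le9\theta$.

If $i\in K$ or $|x_i^*|>2r$, the distance from $x_i^*$ to the $i$-th side of $B$ is at most $2(x_{j,i}-x_i^*)^2/r$. The remaining coordinates form a subvector of $x^*_{\le2r}$. Therefore

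$$D_T(x^*)\le3rW\max\{1,\sqrt{T/\theta}\}.$$

Since $\rho=rW(T/\theta)^3/b$ and $b\delta=\mu r\rho$, both conditions in (13) hold when $T\ge2^{10}\theta$. So $T\le\bar T_j\triangleq2^{11}\theta$ throughout the stage. The corresponding radius is $\bar\rho_j=2^{11}rW\ge2D_{\bar T_j}(x^*)$. When the stage ends, its exit test at $u=x^*$ gives

$$\Delta\le8\lambda D_T(x^*)+4\delta\le8\lambda\bar\rho_j\le\mu r^2W/32.$$

*Consecutive boxes.* Let $B'$ and $K'$ belong to stage $j+1$. Put $t_i=\max\{|x_{j,i}-x_i^*|,|x_{j+1,i}-x_i^*|\}$, so that $\sum t_i^2\le2r^2W$. The $i$-th side of $B'$ lies within $r/2$ of $x_{j+1,i}$. We bound the contribution of coordinate $i$ to $\max_{B'}D$.

- If $t_i>r/4$, it is at most $2t_i+3r/2\le32t_i^2/r$.
- If $t_i\le r/4$, and $i\in K$ or $i\notin K'$, it is zero.
- If $t_i\le r/4$ and $i\in K'\setminus K$, it is at most $2r$. Here $r/4<|x_i^*|\le5r/4$, so (14) allows at most $16W$ such indices.

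For $j<\bar j$, we conclude that $\max_{B'}D\le96rW\le\bar\rho_{j+1}$.

*Counting the steps.* An *epoch* is a nonempty sequence of all the metric steps that share the same $j$ and $T$. Call a step *serious* if $f(z)<f(x)-\delta/T$, and *null* otherwise. By the first test in the loop, an epoch has at most $bT+1$ serious steps.

We have $\zeta\Delta\le\frac\mu2\zeta r^2\sqrt Q<\delta/(2T)$ and $T\delta=Q\mu\gamma^2\ge\kappa\gamma^2$. At a null step, (7) therefore gives

$$c(v)>\ell+\frac\delta2+\frac{T\|g\|^2}{2\kappa}\ge\ell+\gamma\|g\|.$$

So the new cut removes $v$ from $P$. Within an epoch, $J$ is fixed and $P$ shrinks. By Lemma 3, every null step that is not the last step of its epoch lowers $\Gamma$ by at least $1/20$.

List the states of the metric steps in order. At the start of each stage $j$, insert the state with $T=\bar T_j$, $\ell=f(x)$ and anchor $x^*$. Lemma 4 applies to all consecutive states that do not belong to a common epoch. The horizons of the epochs and of the inserted state of stage $j$ sum to at most $3\bar T_j$. Hence the total increase of $\Gamma$ is at most $21\sum_j\bar T_j$.

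Initially $\Gamma\le0$, because $\|x_0\|\le2R_0\le r_0$ makes $K$ empty. In every state, $\Gamma\ge-3T$. Every finite prefix of the list therefore has $O(\sum_j\bar T_j)$ null steps. This shows that each stage ends, and gives the stated count. ∎

### A.4 Choosing the admissible numbers

Write $\nu_l=\nu(R_l)$. For a threshold $r$ and a radius $R$, put $W=R^2/r^2$ and $\theta=(QW)^{1/3}$. Suppose that

$$16\nu(R)\le\theta\le\sqrt Q,\qquad\|x^*_{\le2r}\|\le R.\tag{15}$$

With $n=n(R)$, we then have $\sigma_n\le\theta R/(16\sqrt Q)$ and $\Sigma(R)\le rW/64$. All the entries of $x^*_{\le2r}$ have $\sigma_i\le R$. It follows that

$$\|x^*_{\le2r}\|_{[\theta]}\le\Sigma(R)+\sqrt\theta\,\sigma_n\le rW,\qquad\|x^*_{\le2r}\|^2\le2r\Sigma(R)+\sigma_n^2\le R^2/16.\tag{16}$$

Moreover, at most $n+\sigma_n^2/(4r^2)\le\theta$ entries exceed $2r$. Thus $\theta$ is admissible.

Let $j_0$ be the least $j$ with $4^{j/3}\ge16\nu_0$. Assume for now that $4^{j_0/3}\le\sqrt Q$. Then (15) holds at stage $j_0$ with $R=R_0$.

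For $j\le j_0$, take $\theta_j=2^{(j+j_0)/3}$. The product $r_jW_j$ is constant over these stages, and $r_j^2W_j\ge R_0^2\ge\|x^*\|^2$. At $R=R_0$, the first bound in (16) holds for the whole vector $x^*$. Hence all these numbers satisfy (14), and their sum is $O(\nu_0)$.

For $j\ge j_0$, take $\theta_j=(QR_{l_j}^2/r_j^2)^{1/3}$, where $l_{j_0}=0$ and the levels $l_j$ evolve as follows.

- If $4^{-1/3}\theta_j\ge16\nu_{l_j+1}$, *advance*: set $l_{j+1}=l_j+1$, so that $\theta_{j+1}=4^{-1/3}\theta_j$.
- Otherwise *wait*: set $l_{j+1}=l_j$, so that $\theta_{j+1}=4^{1/3}\theta_j$.

Stop at the first index $\bar j$ for which $l_{\bar j}=m-1$ or the next $\theta$ would exceed $\sqrt Q$. By (16), condition (15) holds up to $\bar j$.

The waiting stages at level $l$ have geometrically increasing values $\theta_j<26\nu_{l+1}$, whose sum is $O(\nu_{l+1})$. Telescoping $\theta_{j+1}-\theta_j$ bounds $\theta_{\bar j}$ and the sum over advancing stages by a constant times $\theta_{j_0}+\sum_{\text{waiting}}\theta_j$. By Lemma 5, after $O(\mathcal N)$ calls we have $\Delta\le\frac\mu2R_l^2$, where $l=l_{\bar j}+1$.

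If $l=m$, we are done. Otherwise the stopping rule gives $\nu_l\ge\sqrt Q/41$. In the postponed case $4^{j_0/3}>\sqrt Q$, the same two inequalities hold at the start with $l=0$. By (5), $n(R_l)=\Omega(\sqrt Q)$, and this remains true at all smaller radii. Lemma 2 then finishes the run with $O((m-l)\sqrt Q)=O(\mathcal N)$ further calls. ∎

## Appendix B: Proof of Proposition 3

### B.1 Stability of the complexity

The definitions give $n(R)\le n(R/4)\le4n(R)$. For $R\le R'$, Cauchy-Schwarz on the indices $n(R')\le i<n(R)$ gives

$$\sum_{i<n(R),\ \sigma_i\le R'}a_i\le\Sigma(R')+R'\sqrt{n(R)^3/Q}.\tag{17}$$

In particular, $\nu(R/4)=O(\nu(R))$.

Let $a/64\le a'\le a$. The value of $n(R)$ for $a'$ is at most that for $a$. Its value of $\Sigma(R)$ is at most the left-hand side of (17) with $R'=\min(64R,R_0)$. Hence $\mathcal N(a',\varepsilon)=O(\mathcal N(a,\varepsilon))$, which proves the last assertion of the proposition.

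For the lower bound, normalize $\mu=R_0=1$, so that $C=1/2$. Let $\beta=4^{-8}$, $\varrho_t=\beta^t$ and $n_t=n(\varrho_t)$. Let $q$ be the largest integer with $8(q+1)\le m-1$, and choose $\varepsilon_0$ so that $q\ge1$. Then

$$\varrho_{q+1}^2>\varepsilon,\qquad\mathcal N(a,\varepsilon)=O\Big(\sum_{t=0}^q\nu(\varrho_t)\Big).\tag{18}$$

### B.2 A resisting oracle with several scales

The adversary plays rounds $t=0,\dots,q$. Round $t$ has a center $o_t$, a subspace $V_t$ and a norm $N_t\ge\|\cdot\|$, with $V_{t+1}\subset V_t$ and $N_{t+1}\le N_t\le256N_{t+1}$. During the round, the current function is written as

$$f(o_t+\varrho_t\xi)=L_t+\varrho_t^2\big(\tfrac12\|\xi\|^2+\Psi(\xi)\big),$$

with $\Psi$ convex. Initially $L_0=0$ and $\Psi\equiv-61$. *Adding a piece* $\pi$ means replacing $\Psi$ by $\max(\Psi,\pi)$.

At a query $y$, the adversary adds a piece and returns the proximal point of the resulting function. In local coordinates, this answer $\xi$ is characterized by

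$$Q(\hat y-\xi)\in\partial\Psi(\xi),\qquad\hat y=(1-1/Q)(y-o_t)/\varrho_t.\tag{19}$$

An answer remains correct as long as later pieces do not change the value at that point. We maintain two invariants at the start of each round:

- **(I1)** $\Psi<-60$ on $\{\xi\in V_t:N_t(\xi)\le2\}$.
- **(I2)** $\Psi\ge400(1+N_t)$ at all earlier answers.

Each round starts by adding the *wall* $60(N_t-1)$. It ends with the choice of a vector $\xi^+\in V_t$ with $N_t(\xi^+)\le1$. We will ensure the following properties:

- **(E1)** No piece changes the value at an answer already given.
- **(E2)** $\Psi\ge8$ at the answers of the round.
- **(E3)** The pieces of the round are at most $1/2$ at $\xi^+ +\beta\xi'$ whenever $\xi'\in V_{t+1}$ and $N_{t+1}(\xi')\le2$.

Set $o_{t+1}=o_t+\varrho_t\xi^+$ and $L_{t+1}=L_t+\varrho_t^2(1+\|\xi^+\|^2/2)$. In the new coordinates $\xi'$, where $\xi=\xi^+ +\beta\xi'$, the function $\Psi$ becomes

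$$\beta^{-2}\big[\Psi(\xi)+\langle\xi^+,\xi-\xi^+\rangle-1\big].$$

At the points in (E3), we have $\xi\in V_t$ and $N_t(\xi)\le2$, so the bracket is at most $2\beta-1/2$. This restores (I1). At every answer, (I2), (E2) and the wall give $\Psi\ge4+2N_t(\xi)$. The bracket is then at least $1+N_t(\xi-\xi^+)$, which restores (I2).

After round $q$, add the constant piece $0$ in the new coordinates. By (I1), the minimizer is $o_{q+1}$ and $f^*=L_{q+1}$. By (I2), all answers remain correct and have error at least $400\varrho_{q+1}^2$.

Each construction below gives $f(0)-f^*\le200$ and a profile between $a/2$ and $3a/2$. The rescaled function $f(20\,\cdot)/400$ then belongs to $\mathcal F(a)$. Its oracle is equivalent to that of $f$, and all its answers have error above $\varepsilon$.

Treat the output of the algorithm as one more query, which cannot increase its error by Proposition 1. Fill any unused queries arbitrarily. An adversary that answers $k$ queries then proves a lower bound of $k$. It remains to exhibit four adversaries whose query counts sum to $\Omega(\sum_t\nu(\varrho_t))$.

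### B.3 Hiding the values of the coordinates

Take $o_0=a$, $V_t=\mathbb R^d$, orthonormal vectors $e_i$, and

$$N_t(\xi)=\max\{\|\xi\|,\ G_t\max_i|\langle e_i,\xi\rangle|\}.$$

Round $t$ answers $p_t\ge0$ queries. We require

$$1\le G_{t+1}\le G_t\le256G_{t+1},\qquad p_t\le G_t^2,\qquad1200\,p_tG_t^2\le Q,\qquad N_0(a)\le1.\tag{20}$$

We drop the index $t$. At the $k$-th query, choose an index $i\le p$ not yet used in the round and a sign $s_i$ that maximize $s_i\langle e_i,\hat y\rangle$. Add the piece

$$\pi_k(\xi)=20Gs_i\langle e_i,\xi\rangle+20-10k/p.$$

At the end of the round, take $\xi^+=-\sum_{i\le p}s_ie_i/G$.

All pieces are at most $60N+20$, so (I2) protects the answers of earlier rounds. Consider the $k$-th answer $\xi$. If $N(\xi)\ge2$, the wall exceeds $8$ and dominates every possible $\pi_{k'}$. If $N(\xi)<2$, the pieces of earlier rounds are inactive by (I1), and (19) gives $\|\xi-\hat y\|\le60G/Q$. Each $\pi_{k'}$ then differs by at most $1/p$ between $\xi$ and $\hat y$. Hence $\pi_k(\xi)\ge9$, and $\pi_{k'}(\xi)\le\pi_k(\xi)$ for $k'>k$. This proves (E1) and (E2).

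The pieces are nonpositive at $\xi^+$ and 60-Lipschitz for $N$. Since $N(\beta\xi')\le1/128$, (E3) holds. Finally, $N_t(o_t)\le1+\sum_t\varrho_t<2.1$ and $L_t\le f^*$. Evaluating all pieces at the origin gives $f(0)-f^*\le200$.

To control the profile, put $\gamma_t=\varrho_t/G_t$, so that $\gamma_{t+1}\le\gamma_t/256$. We use disjoint sets of coordinates, called *cells*. Each $e_i$ is a linear combination of the restrictions of $a$ to its own cells. We require these restrictions to have norm at least $3\gamma_t$ whenever $i\le p_t$. Over the whole game, each restriction is then multiplied by a factor in $[1/2,3/2]$.

*First adversary.* Use a single cell, with $e_1=a/\|a\|$ and $G_t=\max\{1,1/(35\|a\|)\}$. Take $p_0=0$ and $p_t=1$ for $t\ge1$. The requirements hold because $Q^{-1/2}\le\|a\|\le1$ and $Q\ge1200$. This adversary answers $q$ queries.

The next two adversaries use $G_t=4\sqrt{Q/n_t}$ and $p_t\le n_t/20000$. Each $e_i$ is built from two cells and is orthogonal to $a$. Then (20) holds. If $n=n_t\ge20000$, the minimality of $n$ gives

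$$\sigma_{n-1}^2>(n-1)^2\varrho_t^2/Q\ge15n\gamma_t^2.\tag{21}$$

Let $t^*$ be the first $t\le q$ with $n_t\ge\sqrt Q$, or $t^*=q$ if there is none. Call $t$ *slow* if $t+1<t^*$ and $n_{t+1}\le2n_t$.

*Second adversary.* Build $e_i$ from the cells $\{2i-1\}$ and $\{2i\}$. Take $p_t=\lfloor n_t/20000\rfloor$ for slow $t$, and $p_t=0$ otherwise. If $p_t\ge1$, then $\sigma_{2n}^2\le(2n\beta\varrho_t)^2/Q\le n\gamma_t^2$. By (21), $(n+1)a_{n-1}^2\ge14n\gamma_t^2$. So $a_{n-1}\ge3\gamma_t$, as required.

*Third adversary.* Let $n=n_{t^*}$, $\gamma=\gamma_{t^*}$ and $p=\lfloor n/20000\rfloor$. Take $p_t=p$ for $t\ge t^*$, and $p_t=0$ otherwise. We need $2p$ cells of norm at least $3\gamma$. If $a_{n-1}\ge3\gamma$, use singletons. Otherwise, group the indices $i\ge n-1$ greedily into cells of squared norm in $[9\gamma^2,18\gamma^2)$. By (21), there are enough of them.

Every $t<t^*-1$ that is not slow has $n_t<n_{t+1}/2$. Hence $\sum_{t<t^*}n_t\le2\sum_{t\text{ slow}}n_t+2n_{t^*}$. Also $n_t=n_{t^*}$ for $t^*\le t\le q$. The first adversary covers the rounding losses, so the three query counts sum to $\Omega(\sum_{t\le q}n_t)$.

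### B.4 Hiding the positions of the coordinates

The fourth adversary takes $o_0=0$ and $N_t=\|\cdot\|$. For $t<q$, group $t$ consists of the entries $a_i$ with $\varrho_{t+1}<\sigma_i\le\varrho_t$. Group $q$ consists of the remaining nonzero entries. The entries of group $t$ with $i<n_t$ are called *leading*, and their sum is denoted by $\varrho_tH_t$.

Since $n_t$ is nondecreasing, $\Sigma(\varrho_t)\le\sum_{t'\ge t}\varrho_{t'}H_{t'}$. Therefore

$$\sum_{t\le q}\big(\Sigma(\varrho_t)/\varrho_t\big)^{2/3}\le2\sum_{t\le q}H_t^{2/3}.\tag{22}$$

A coordinate is *fresh* if no earlier round has selected it, and $V_t$ is the span of the fresh coordinates. In round $t$, the vector $\xi^+$ carries the entries of group $t$, divided by $\varrho_t$, on fresh coordinates. Thus $\|\xi^+\|\le1$, and the final profile is exactly $a$. By construction, $\Psi$ is invariant under permutations of the fresh coordinates at the start of each round.

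Let $H=H_t$ and $p=\lfloor(QH^2/1600)^{1/3}\rfloor$. If $p<n_t$, the round adds only the wall and answers no query.

Otherwise, put $G=40p/H$, so that $G^2/Q\le1/p$. Select a block $I$ of $2p$ fresh coordinates such that $|\xi_i|\le\|\xi\|/G$ for all $i\in I$ and all earlier answers $\xi$. Each answer excludes at most $G^2\le Q$ coordinates, so this is possible when $d$ is large. Add the piece

$$\pi_0(\xi)=16\Big(1-\frac1H\sum_{i\in I}\xi_i\Big).$$

At the $k$-th query, for $k\le p$, choose the unused index $i\in I$ with the largest $\hat y_i$, and add $\pi_k(\xi)=G\xi_i-k/p$. At the end of the round, place the leading entries on unused coordinates of $I$. There are fewer than $n_t\le p$ of them. Place the other entries of the group on fresh coordinates outside $I$.

At the answers of earlier rounds, these pieces are at most $16+\|\xi\|$, so (I2) protects those answers. Now let $\xi$ be the $k$-th answer, let $i$ be the index just chosen, and let $i'\in I$ be unused, with $\xi_{i'}>\xi_i$. Before $\pi_k$ was added, $\Psi$ was symmetric in $i$ and $i'$. Its subgradients $g$ at $\xi$ therefore satisfy $g_{i'}\ge g_i$. By (19), $Q(\hat y-\xi)$ is a convex combination of such a subgradient and $\nabla\pi_k$. Since $\hat y_{i'}\le\hat y_i$, we obtain $Q(\xi_{i'}-\xi_i)\le G$.

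Hence $G\xi_{i'}\le G\xi_i+1/p$ for every unused $i'$. This proves (E1), and also gives $\Psi(\xi)\ge G\max_{i\in I}\xi_i-2$. If $\sum_I\xi_i\le H/2$, then $\pi_0(\xi)\ge8$. Otherwise $G\max_I\xi_i\ge10$. So (E2) holds.

At the points in (E3), we have $\pi_0=0$ and $\pi_k<0$, and the wall is at most $120\beta$. Finally, $o_t$ vanishes on $I$ and $\|o_t\|\le1$, which gives $f(0)-f^*\le200$.

This adversary answers at least $\sum_t\big((QH_t^2/1600)^{1/3}-n_t\big)$ queries. By (22) and Section B.3, the four query counts sum to $\Omega(\sum_t\nu(\varrho_t))$. By (18), the largest of them is $\Omega(\mathcal N(a,\varepsilon))$. ∎
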